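# When to Count the Shelf: Sharp Bounds for Demand Learning from Checkpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who cannot time stock-outs can instead inspect the shelf at $M$ predetermined checkpoints in each period. Jain, Rudi, and Wang (2015) showed that, for Poisson demand, evenly spaced checkpoints eventually do as well as timing observations. They asked when an inspection should be made. We determine how many checkpoints are needed, and where, in their Poisson–gamma newsvendor model as the mean demand $m$ grows. The horizon, the prices, and the rate parameter of the prior are held fixed.

With even spacing, the profit gap to timing observations vanishes if and only if $M\gg m^{3/4}$ for checks of stock-out status, and if and only if $M\gg m^{1/2}$ for inventory counts. With optimal placement the conditions become $M\gg m^{1/4}$ and $M-\log^* m\to\infty$, where $\log^*$ is the iterated logarithm. A fixed number $k\ge1$ of optimally placed counts inside the period leaves a gap asymptotic to an explicit constant times the square root of the $k$-fold logarithm of $m$. A single count is best made $(1+o(1))\sqrt{(1+1/\beta)(\log m)/m}$ before closing, where $\beta$ is the prior's rate parameter. Two counts close the gap if the first may be used to schedule the second.

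*Subject classifications:* Bayesian inventory; censored demand; inspection scheduling; lower bounds.

## 1. Introduction and Literature Review

Consider a vendor who stocks a perishable product each morning and has no record of individual transactions. On a day when the product sells out, she would like to know when it did, because that time indicates how much demand was lost. She can send someone to the shelf a few times a day, either to see whether it is empty or to count what is left. How many visits does she need, and when should they take place?

Jain, Rudi, and Wang (2015), hereafter JRW, introduced both kinds of visit as *checkpoint models*. For Poisson demand, they proved that the optimal profit in either model converges to the profit under timing observations as an evenly spaced grid is refined. Their result has no rate, and their computations use even spacing. They conclude by asking for the best time of a single observation within the period.

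We show that placement matters greatly for fast-selling products. A count made shortly before a stock-out nearly reveals its time. A count made after the stock-out shows only an empty shelf. Counts should therefore be late, but each needs an earlier one as insurance. The insurance can be placed exponentially farther from closing, so very few counts suffice. We prove that no predetermined schedule improves on this arrangement by more than a constant factor and a vanishing additive term.

### 1.1. Relevant Literature

Bayesian inventory control with censored demand is studied by Lariviere and Porteus (1999) and Ding et al. (2002). Besbes et al. (2022) examine when exploration matters in such models. Besbes and Muharremoglu (2013) measure the effect of censoring by minimax regret, and Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) give sharp results for offline data. These papers do not consider observations within a period. Chen et al. (2017) use sales timing in merchandise testing, where the design question is how to allocate stock.

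The closest work is §§4 and 5.2 of JRW. We take from that paper the models and the conjugate update for timing observations. We know of no subsequent rate, lower bound, or placement result for its checkpoint models.

Several ideas that we use have precedents.

- Lau and Lau (1996) extrapolate hourly sales, and Anupindi et al. (1998) treat stock-out times as missing data. Our policies impute in the same spirit.
- Scheduling inspections for a random event goes back to Barlow et al. (1963). Their cost is the delay until the *next* inspection. For inventory counts, what matters is the time since the *previous* one.
- The $M^{-2}$ error for status checks is the usual rate of scalar quantization (Gray and Neuhoff 1998).
- Aiming a later observation at a predicted boundary crossing is familiar from multistage testing (Lorden 1983, Bartroff 2006).
- A $\log^*$ threshold arises in a different problem, selection with few rounds of adaptivity (Agarwal et al. 2017).

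### 1.2. Contribution and Outline

We make two contributions. First, we give upper and lower bounds on the profit gap for both checkpoint models, under even and under optimal placement. The bounds match up to constant factors and a vanishing additive term, uniformly in the number of checkpoints. The lower bounds cover all ordering policies, including those that over-order to learn. Second, for any fixed number of inventory counts we find the exact leading term of the gap and the optimal time of the last count. This answers JRW's question for inventory counts in the high-volume limit.

Section 2 presents the model. Section 3 treats the number of checkpoints and §4 their timing. Section 5 concludes. Proofs are in the appendix.

## 2. Model with Observations at Checkpoints

A newsvendor sells a perishable product over $N\ge2$ periods of unit length, at price $r$ and unit cost $c\in(0,r)$. Given $\lambda$, the demand processes $D_i(t)$ of the periods are independent Poisson processes with rate $\lambda$. The prior of $\lambda$ is gamma with mean $m$ and rate parameter $\beta$.

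In period $i$ the newsvendor orders an integer $y_i\ge0$. She sells $S_i=\min\{D_i,y_i\}$, where $D_i=D_i(1)$, and earns $rS_i-cy_i$. Let $T_i$ be the time at which $D_i(t)$ reaches $y_i$. A stock-out occurs if $T_i\le1$.

A checkpoint set $\mathbf M\subset(0,1]$ consists of $M$ times, *including the closing time* 1, and is the same in every period. Sales are always observed. The models differ in what else is observed:

- **Full (F):** all demand arrivals.
- **Timing (T):** the times of all sales.
- **Inventory checkpoints (IC[$\mathbf M$]):** the inventory level at each checkpoint.
- **Stock-out checkpoints (SC[$\mathbf M$]):** whether the shelf is empty at each checkpoint.

For $M=1$ both checkpoint models reduce to the event model (E). We write $V^F$, $V^T$, $V^{IC[\mathbf M]}$, $V^{SC[\mathbf M]}$, and $V^E$ for the optimal expected total profits. The *gap* of a checkpoint model is $V^T$ minus its optimal profit.

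JRW's numerical study fixes $N=4$ and varies $m$ for each $\beta$. We likewise fix $(N,\beta,r,c)$, and we let $m\to\infty$. The prior standard deviation of $\lambda$ and the Poisson noise are then both of order $\sqrt m$. Constants depend only on $(N,\beta,r,c)$ unless a subscript indicates otherwise. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$q=\frac{r-c}{r},\quad z=\Phi^{-1}(q),\quad b_n=\beta+n,\quad \sigma_n=\sqrt{1+1/b_n},\quad a_n=\frac{r\phi(z)}{2\sigma_nb_n^2}.$$

The iterated logarithms are

$$L_0=m,\qquad L_{k+1}=\max\{1,\log L_k\},\qquad \log^*m=\min\{k:L_k=1\}.$$

Stock-outs typically occur within a time of order $m^{-1/2}$ of closing. We therefore say that time $1-d/\sqrt m$ has *position* $d$. The checkpoints have positions $0=d_0<d_1<\dots<d_{M-1}$, and the opening time has position $d_M=\sqrt m$. The intervals $[d_j,d_{j+1})$ are called *cells*. The position of the stock-out in period $i$ is

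$$X_i=\sqrt m\,(1-T_i)^+.$$

All our upper bounds use *plug-in policies*, which order

$$y_{n+1}=\Big\lfloor \frac{\beta m+\sum_{i\le n}(S_i+\sqrt m\,\hat X_i)}{b_n}+z\sigma_n\sqrt m\Big\rfloor^+ . \tag{1}$$

Here $\hat X_i$ estimates $X_i$. If there is no stock-out, or if $y_i=0$, then $X_i$ is known and we set $\hat X_i=X_i$. For a stock-out in the cell $[d_j,d_{j+1})$ we set

$$\hat X_i=d_j\quad\text{(SC)},\qquad\qquad \hat X_i=d_{j+1}-I/\sqrt m\quad\text{(IC)}, \tag{2}$$

where $I$ is the inventory at position $d_{j+1}$. The second rule extrapolates from the last positive count.

## 3. The Number of Checkpoints

By *even placement* we mean $\mathbf M=\{1/M,2/M,\dots,1\}$. The gap under *optimal placement* is the infimum over sets of at most $M$ checkpoints.

**PROPOSITION 1.** *Fix $(N,\beta,r,c)$. There are a constant $C$ and numbers $\delta_m\to0$ such that, for all large $m$ and all $M\ge1$, the gap $G$ satisfies*

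$$g/C-\delta_m\le G\le Cg+\delta_m,$$

*with $g$ as follows.*

| | Model | Placement | $g$ |
|---|---|---|---|
| (a) | SC | even | $\min\{\sqrt m,\ m^{3/2}/M^2\}$ |
| (b) | SC | optimal | $\sqrt m/M^2$ |
| (c) | IC | even | $\sqrt m/M$ |
| (d) | IC | optimal | $\sqrt{L_{M-1}}$ if $M\le\log^*m$; otherwise $1/(M-\log^*m)$ |

**COROLLARY 1.** *Let $M$ depend on $m$. In cases (a)–(d), respectively, the gap tends to zero if and only if*

$$M/m^{3/4}\to\infty,\qquad M/m^{1/4}\to\infty,\qquad M/m^{1/2}\to\infty,\qquad M-\log^*m\to\infty .$$

For $m=10^4$ the four scales $m^{3/4}$, $m^{1/4}$, $m^{1/2}$, and $\log^*m$ equal 1,000, 10, 100, and 3.

The following outline explains the rates. The gap behaves like $\sqrt m$ times the mean squared error with which the checkpoints locate $X_i$. A status check reveals only the cell, so a stock-out in a short cell of width $w$ costs about $\sqrt m\,w^2$. A count also reveals how many units were left, which lowers the cost to about $w$.

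The position $X_i$ has Gaussian tails. With counts, a long cell $[d_j,d_{j+1})$ thus contributes roughly $d_{j+1}\exp(-d_j^2/2\sigma_0^2)$ to the gap. Successive positions can grow like a tower of exponentials, and no faster. About $\log^*m$ steps are needed to reach the opening time.

The lower bounds use only the first period's observation. They therefore remain valid if the checkpoints may be chosen anew at the start of each period.

## 4. The Timing of Inventory Counts

For a fixed number of counts, part (d) can be made exact.

**PROPOSITION 2.** *Fix $(N,\beta,r,c)$ and $M\ge2$, and let $m\to\infty$.*

*(a) The gap of the inventory checkpoint model under optimal placement is*

$$(1+o(1))\,(1-q)\,\sigma_0\Big(\sum_{n=1}^{N-1}n\,a_n\Big)\sqrt{L_{M-1}} .$$

*(b) In every sequence of sets of $M$ checkpoints that attains this value, the last count before closing is made at time*

$$1-(1+o(1))\sqrt{(1+1/\beta)\,L_{M-1}/m}.$$

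The case $M=2$, in which $L_{M-1}=\log m$, is the single observation that JRW ask about. To leading order, its distance from closing depends on neither the margin nor the horizon. It is set by the risk of an unusually early stock-out in the first period.

JRW evaluate an observation type by the fraction $\eta=(V-V^E)/(V^F-V^E)$ of the censoring loss that it recovers, where $V$ is its optimal profit. Lemma 2 in the appendix shows that $V^F-V^T$ has a finite positive limit. Combining this with Proposition 1, including the case $M=1$, gives the next result.

**COROLLARY 2.** *In each case of Proposition 1, $1-\eta\asymp(1+g)/\sqrt m$ for large $m$. In particular, one optimally timed count inside the period gives $1-\eta\asymp\sqrt{(\log m)/m}$. With any fixed number of evenly spaced counts, or any fixed number of status checks however placed, $\eta$ stays bounded away from 1.*

The need for a growing number of counts comes from fixing their times before the period starts.

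**PROPOSITION 3.** *Fix $(N,\beta,r,c)$, and suppose that the time of each count may depend on earlier observations. With two counts inside each period, the gap tends to zero as $m\to\infty$. With one, it is of order $\sqrt{\log m}$.*

## 5. Concluding Remarks and Extensions

For a fast-selling product, a few late counts achieve what an even schedule achieves only with on the order of $\sqrt m$ counts. Status checks also benefit from good placement, but their number must still grow polynomially.

These results are asymptotic, and iterated logarithms grow slowly. We make no numerical claim for the means of 10 to 50 in JRW's study. Because of the term $\delta_m$, Proposition 1 also does not give the rate as $M\to\infty$ with $m$ fixed.

Two extensions remain open. One is a prior whose standard deviation is proportional to $m$, under which early stock-outs are common at first. The other is renewal demand, for which timing observations need not admit a conjugate update.

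## Appendix

### Reduction to Estimating the Stock-Out Time

Randomization does not help in a Bayesian problem, so we consider deterministic policies. Each policy $P$ uses no more than the timing observations, and $V^P$ denotes its profit. Limits are proved along arbitrary sequences of policies and checkpoint sets, so they are uniform in both.

Let

$$Z=1+m^{-1/2}\max_{i\le N}\sup_{t\le1}|D_i(t)-mt|.$$

Chernoff's bound for $\lambda$ and the exponential maximal inequality for $D_i(t)-\lambda t$ give

$$\Pr(Z>x)\le C\exp(-\min\{x^2,x\sqrt m\}/C). \tag{3}$$

Put $\mathcal G=\{Z\le\log m\}$. For each $k$, $\mathbb E[Z^k;\mathcal G^c]$ decays faster than any power of $m$. Since $S_i=D_i(\min\{T_i,1\})$,

$$|S_i+\sqrt m X_i-m|\le\sqrt m\,Z,\qquad X_i\le Z+|y_i-m|/\sqrt m. \tag{4}$$

Call a policy *tame* if $|y_i-m|\lesssim\sqrt m\,Z$ for all $i$. For tame policies $X_i\lesssim Z$.

For a belief $\pi$, let $W(y\mid\pi)$ be the expected single-period profit and $y^*(\pi)$ a maximizer. Define

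$$\rho(y,\pi)=W(y^*(\pi)\mid\pi)-W(y\mid\pi),\qquad h_n(x)=r\int_0^x\Big[\Phi\Big(z+\frac{v}{\sigma_n\sqrt m}\Big)-q\Big]dv .$$

The function $h_n$ is convex and satisfies

$$h_n(x)\asymp\min\{x^2/\sqrt m,\ |x|\},\qquad h_n(x/b_n)\sim a_nx^2/\sqrt m\quad\text{for }x=o(\sqrt m). \tag{5}$$

**LEMMA 1.** *Put $\Lambda=\log^3m$. Let $\pi$ be gamma with mean $\mu$ and rate $b$, where $|\mu-m|\le\Lambda\sqrt m$ and $|b-b_n|\le\Lambda/\sqrt m$. Let $y^\circ=\mu+z\sigma_n\sqrt m$. Then $y^*(\pi)=y^\circ+O(\Lambda)$. Moreover, uniformly over $y\ge0$ and $\xi=y-y^\circ+O(\Lambda)$,*

$$\rho(y,\pi)=(1+o(1))\,h_n(\xi)+o(1).$$

*Proof.* The predictive demand is negative binomial with mean $\mu$ and variance $\mu(1+1/b)$. It is a sum of $\lceil m\rceil$ i.i.d. negative binomial variables whose parameters stay in a compact set. By the Berry–Esseen theorem, its distribution function satisfies

$$F(x)=\Phi\big((x-\mu)/(\sigma_n\sqrt m)\big)+O(\Lambda/\sqrt m)$$

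uniformly in $x$.

As a function of a real order, $W$ has right derivative $r(q-F)$. This gives the claim about $y^*$. Integrating gives

$$\rho(y,\pi)=h_n(y-y^\circ)+O\big(\Lambda(\Lambda+|y-y^\circ|)/\sqrt m\big).$$

Since $|h_n'(x)|\lesssim|x|/\sqrt m$, we may replace $y-y^\circ$ by $\xi$. The error is $o(1)$ if $|\xi|\le m^{1/4}$. Otherwise it is $o(h_n(\xi))$ by (5). □

Let $\pi_n^F$ be the posterior given full observation of $n$ periods. It is gamma with rate $b_n$ and mean $\mu_n=(\beta m+\sum_{i\le n}D_i)/b_n$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent standard normal variables.

**LEMMA 2.**

*(a) If $V^F-V^P=o(\sqrt m)$, then $y_i=\mu_{i-1}+z\sigma_{i-1}\sqrt m+o_p(\sqrt m)$ for each $i$. The variables $(D_i-y_i)/\sqrt m$ converge jointly in law to $\sigma_{i-1}(\zeta_i-z)$.*

*(b) $V^F-V^T\to\Gamma:=\mathbb E(\zeta-z)^+\sum_{n=1}^{N-1}a_n\sum_{i=0}^{n-1}\sigma_i$.*

*(c) A tame policy of the form (1) satisfies*

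$$V^T-V^P\le(1+o(1))\sum_{n=1}^{N-1}\mathbb E\,h_n\Big(\frac{\sqrt m}{b_n}\sum_{i\le n}(\hat X_i-X_i)\Big)+o(1).$$

*In particular, $V^T-V^P\le C\sqrt m\max_i\mathbb E(\hat X_i-X_i)^2+o(1)$.*

*(d) For any policy, either $V^T-V^P\gtrsim\sqrt m$, or $|y_1-m|\lesssim\sqrt m$ and some function $\hat X$ of the first period's observation satisfies*

$$V^T-V^P\ge C^{-1}\sqrt m\;\mathbb E\min\{(\hat X-X_1)^2,1\}-o(1).$$

*Proof.* Let $\pi_n^T$ be the posterior given the timing observations generated by $P$'s own orders. Under full observation the myopic order is optimal. Conditioning on the full history, and then on the timing history, gives

$$V^F-V^P=\sum_{n=0}^{N-1}\mathbb E\rho(y_{n+1},\pi_n^F)=\sum_{n=0}^{N-1}(Q_n+R_n), \tag{6}$$

where

$$Q_n=\mathbb E\rho(y^*(\pi_n^T),\pi_n^F),\qquad R_n=\mathbb E\rho(y_{n+1},\pi_n^T).$$

*Part (a).* Lemma 1 applies to $\pi_n^F$ on $\mathcal G$. The first equality in (6), with (5), gives the claim about $y_i$. Applying the normal approximation conditionally on each successive history shows that the variables $(D_i-\mu_{i-1})/(\sigma_{i-1}\sqrt m)$ converge jointly to the $\zeta_i$.

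*The terms $Q_n$.* Put $\theta=\sum_{i\le n}X_i/\sqrt m$. By Equation (7) of JRW, $\pi_n^T$ is gamma with shape $\beta m+\sum_{i\le n}S_i$ and rate $b_n-\theta$. By (4), its mean satisfies $|\mu_n^T-m|\lesssim\sqrt m\,Z$. Also

$$b_n\mu_n^T=\beta m+\sum_{i\le n}(S_i+\sqrt m X_i)+\theta(\mu_n^T-m). \tag{7}$$

Suppose that $\mathcal G$ holds and all $X_i\lesssim\log m$. Then the last term is $O(\log^2m)$, and Lemma 1 applies to $\pi_n^T$. It follows that the integrand of $Q_n$ equals

$$(1+o(1))\,h_n(-U_n/b_n)+o(1),\qquad U_n=\sum_{i\le n}(D_i-S_i-\sqrt m X_i).$$

Orders do not depend on lost sales. By the strong Markov property, given $\lambda$ and the timing history, $U_n+m\theta$ is Poisson with mean $\lambda\theta$. The same holds period by period. We draw two conclusions.

(i) Suppose $V^F-V^P=o(\sqrt m)$. By part (a) and (4), $X_i=O_p(1)$. Hence $\sqrt m X_i=(D_i-y_i)^++O_p(m^{1/4})$. By (5) and the conditional central limit theorem, the integrand of $Q_n$ converges in law to $a_n\zeta^2\sum_{i\le n}\sigma_{i-1}(\zeta_i-z)^+$. Fatou's lemma gives $\liminf\sum Q_n\ge\Gamma$.

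(ii) Suppose $P$ is tame. Then $U_n/m^{1/4}$ has bounded moments of every order. The integrands of $Q_n$ and $R_n$ are $O(mZ)$, so $\mathcal G^c$ contributes $o(1)$. Thus the integrand of $Q_n$ is uniformly integrable and $\sum Q_n=O(1)$. If also $\sum R_n=o(\sqrt m)$, then (i) applies and $\sum Q_n\to\Gamma$.

*Part (b).* The policy $y_{n+1}=y^*(\pi_n^T)$ has $R_n=0$. It is tame, because a fixed quantile lies within a constant number of standard deviations of the mean. By (ii), its loss tends to $\Gamma$. By (i), no policy does asymptotically better.

*Part (c).* By (1), (7), and Lemma 1, $\sum R_n$ equals the stated right-hand side. By (6) and part (b),

$$V^T-V^P=\sum R_n+\sum Q_n-\Gamma+o(1).$$

Along a subsequence with $\sum R_n=o(\sqrt m)$, (ii) gives $\sum Q_n-\Gamma\to0$. Along one with $\sum R_n/\sqrt m$ bounded below, $\sum Q_n-\Gamma=O(1)=o(\sum R_n)$. Every subsequence has a further subsequence of one of these kinds.

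*Part (d).* We claim that $V^T-V^P\ge\frac12(R_0+R_1)-o(1)$. This follows from (i) along subsequences with $V^F-V^P=o(\sqrt m)$. It follows from (6) and part (b) along those with $V^F-V^P\to\infty$.

If $|y_1-m-z\sigma_0\sqrt m|>\sqrt m$, then $R_0\gtrsim\sqrt m$ by Lemma 1. Otherwise $X_1\lesssim Z$. Define $\hat X$ by

$$y_2=(\beta m+S_1+\sqrt m\hat X)/b_1+z\sigma_1\sqrt m.$$

Lemma 1 on $\mathcal G$, with (5) and (7), gives the required bound on $R_1$. □

### Estimation Errors

Extend the demand processes beyond time 1, and define

$$\Omega_i(w)=\sup\big\{|D_i(T_i)-D_i(T_i-t)-mt| : 0\le t\le\min\{T_i,w/\sqrt m\}\big\}.$$

**LEMMA 3.** *The policies (1)–(2) are tame, with constants that do not depend on the checkpoints. There is a constant $\gamma\in(0,1]$ such that $\Pr(X_i\ge x)\lesssim e^{-\gamma x^2}$. For $w\le\sqrt m$ and $k\ge2$,*

$$\|\Omega_i(w)\|_k\le C_k(1+w\sqrt m)^{1/2}. \tag{8}$$

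*In the IC model, $|\hat X_i-X_i|\le\Omega_i(w)/\sqrt m$ whenever the position of the last positive count is within $w$ of $X_i$.*

*Proof.* In the SC model $0\le\hat X_i\le X_i$. In the IC model, let $p$ be the time of the last positive count, with the opening treated as a count. On a stock-out,

$$\sqrt m(X_i-\hat X_i)=D_i(T_i)-D_i(p)-m(T_i-p). \tag{9}$$

This proves the last claim and shows that $|\hat X_i-X_i|\le2Z$. Tameness follows from (1) and (4) by induction on $i$. The tail bound follows from (3) and $X_i\le\min\{\sqrt m,CZ\}$.

Given $\lambda$ and $y_i$, the first $y_i$ interarrival times are i.i.d. exponential, and they remain so when read backward. Thus, for $0<t\le T_i$, the quantity $D_i(T_i)-D_i(T_i-t)-1$ is the left-continuous version of a Poisson process of rate $\lambda$. Doob's inequality, the Poisson moment bounds, and $\|\lambda-m\|_k\le C_k\sqrt m$ give (8). □

**LEMMA 4.** *For each $\delta\in(0,1]$ there is $\varepsilon\in(0,1/2)$ such that the following holds for large $m$. Let $|y_1-m|\lesssim\sqrt m$, and let $\hat X$ be any function of the first period's IC observation. Let $[d,d')$ be a cell with $d\le\log m$, $d'\le\varepsilon\sqrt m$, and width $w=d'-d\ge m^{-1/4}$. Then*

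$$\sqrt m\;\mathbb E\big[\min\{(\hat X-X_1)^2,1\};\ d<X_1<d'\big]\ \ge\ C_\delta^{-1}\,w\min\{w,1\}\,e^{-(1+\delta)d^2/2\sigma_0^2}.$$

*Proof.* Put $p=1-d'/\sqrt m$ and $I=y_1-D_1(p)$. Consider the event

$$\mathcal B=\Big\{\frac d{1+\beta}\le\frac{\lambda-m}{\sqrt m}\le\frac d{1+\beta}+1,\quad w-\frac{\min\{w,1\}}2\le\frac I{\sqrt m}\le w\Big\}.$$

The second condition allows at least a constant times $\min\{w,1\}\sqrt m$ integer values of $D_1(p)$. On $\mathcal B$, each of them satisfies

$$D_1(p)-\lambda p=\big(d-pd/(1+\beta)+O(1)\big)\sqrt m .$$

Since $d\le\log m$, Stirling's formula for the gamma and Poisson laws gives

$$\Pr(\mathcal B)\gtrsim\min\{w,1\}\exp\Big(-\frac{d^2}2\Big[\frac{\beta}{(1+\beta)^2}+\frac1p\Big(1-\frac p{1+\beta}\Big)^2\Big]-Cd\Big).$$

At $p=1$ the bracket equals $\beta/(1+\beta)=\sigma_0^{-2}$. Choose $\varepsilon$ so that it is at most $(1+\delta/2)\sigma_0^{-2}$ for $p\ge1-\varepsilon$. Absorbing the term $Cd$, we obtain

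$$\Pr(\mathcal B)\ge C_\delta^{-1}\min\{w,1\}\,e^{-(1+\delta)d^2/2\sigma_0^2}.$$

Now condition on $\lambda$ and on the path up to time $p$, within $\mathcal B$. Then $T_1-p$ is gamma with shape $I\ge w\sqrt m/2$ and mean $I/\lambda\le w/\sqrt m$. A gamma median is below the mean, so the stock-out falls in the cell with probability at least $1/2$. On that event all later counts are zero, so $\hat X$ takes a single value.

The conditional density of $X_1$ on the cell is $O((\sqrt m/w)^{1/2})$. Hence, with conditional probability at least $1/4$, the stock-out falls in the cell and $(\hat X-X_1)^2\gtrsim w/\sqrt m$. Multiplying by $\Pr(\mathcal B)$ completes the proof. □

A function of an IC observation is also a function of any finer one. We may therefore add checkpoints before applying Lemma 4.

### Proof of Proposition 1

**Upper bounds.** By Lemmas 2(c) and 3, it suffices to bound $\sqrt m\,\mathbb E(\hat X_i-X_i)^2$. In the schedules below, positions of $\sqrt m$ or more are discarded.

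*Part (a).* We have $|\hat X_i-X_i|\le\min\{X_i,\sqrt m/M\}$, and $\mathbb EX_i^2\lesssim1$.

*Part (b).* Use the positions $j/(M-j)$ for $0\le j<M$. The map $f(x)=x/(1+x)$ sends them to $j/M$. Therefore

$$X_i-\hat X_i=(1+X_i)(1+\hat X_i)\big(f(X_i)-f(\hat X_i)\big)\le(1+X_i)^2/M .$$

The bound follows because $\mathbb EX_i^4\lesssim1$.

*Parts (c) and (d).* Let $w_k$ be the largest width of a cell that meets $[0,k+1)$. Split according to $k\le X_i<k+1$, and apply the Cauchy–Schwarz inequality and Lemma 3. This gives

$$\sqrt m\,\mathbb E(\hat X_i-X_i)^2\lesssim m^{-1/2}+\sum_{k\ge0}w_k\,e^{-\gamma k^2/2}. \tag{10}$$

Even placement has $w_k=\sqrt m/M$, which proves (c).

For (d), put $A=\sqrt{8/\gamma}$. If $M\le\log^*m$, use position 0 and the positions $A\sqrt{L_j}$ for $1\le j<M$. Suppose that the cell containing $x$ has left endpoint $A\sqrt{L_j}$. Its width is then at most

$$A\sqrt{L_{j-1}}\le Ae^{L_j/2}\le Ae^{\gamma x^2/16}.$$

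Hence $w_k\le A\sqrt{L_{M-1}}+Ae^{\gamma(k+1)^2/16}$, and (10) is $O(\sqrt{L_{M-1}})$.

If $M=\log^*m+K$ with $K\ge1$, use the positions $A\sqrt{L_j}$ for $1\le j\le\log^*m$ together with $j/(K-j)$ for $0\le j<K$. The first family gives $w_k\le Ae^{\gamma(k+1)^2/16}$ for all $k$. The second gives $w_k\le2(k+2)^2/K$ when $k+2\le K/2$. The sum in (10) is therefore $O(1/K)$.

**Lower bounds.** Fix any checkpoint set, and let $G\ge0$ be its gap. Let $M'\ge1$ be the number of its positions in $[0,1)$. Always $M'\le M$, and under even placement $M'\le1+M/\sqrt m$.

Apply Lemma 2(d) to an optimal policy. If $G\gtrsim\sqrt m$, then all the lower bounds, as well as (11) and (12) below, hold trivially. We therefore assume the second alternative.

*Parts (a) and (b).* The event $m\le\lambda\le m+\sqrt m$ has probability bounded below. Given such a $\lambda$, the time $T_1$ is gamma with shape $y_1=m+O(\sqrt m)$. So $X_1$ has a bounded density on $(0,1)$ and lies there with probability bounded below.

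When $0<X_1<1$, the SC observation takes at most $M'$ values, and so does $\hat X$. Remove an interval of length $1/(CM')$ around each value of $\hat X$. For large $C$, at least half of the probability remains. Thus $G\ge\sqrt m/(CM'^2)-o(1)$, which proves both parts.

*Two inequalities for the IC model.* Add a checkpoint at position 1. The $M'$ cells in $[0,1)$ have squared widths summing to at least $1/M'$. Those narrower than $m^{-1/4}$ contribute at most $m^{-1/4}$ to this sum. Summing Lemma 4 over the others gives

$$G\ge1/(CM')-o(1). \tag{11}$$

Next, for every $\delta\in(0,1]$, all large $m$, and $0\le j<M$,

$$d_{j+1}\le C_\delta(1+G)\,e^{(1+\delta)d_j^2/2\sigma_0^2}. \tag{12}$$

This is immediate if $d_{j+1}<2d_j+2$. It is also immediate if $d_j>\log m$, because $d_{j+1}\le\sqrt m$. In the remaining case, add a checkpoint at position $\varepsilon\sqrt m$. The cell starting at $d_j$ then has width at least $\max\{1,\varepsilon d_{j+1}/2\}$, and Lemma 4 gives (12).

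*Part (c).* With $j=0$, (12) reads $\sqrt m/M\le C(1+G)$. This proves the claim when $\sqrt m/M\ge2C$. Otherwise (11) proves it.

*Part (d).* Take $\delta=1$ in (12), and put $v_j=B\max\{d_j^2,(1+G)^2\}$ for a large constant $B$. Since $\sigma_0\ge1$ and $v_j\ge B$,

$$v_{j+1}\le C^2v_je^{2v_j/B}\le e^{v_j}.$$

Because $v_M\ge m$, it follows that $v_j\ge L_{M-j}$ for all $j$.

Suppose $G\ge1$. Then (12) gives $d_1\lesssim G$, so $g^2\le L_{M-1}\le v_1\lesssim G^2$.

Suppose $G<1$. Then $L_{M-M'+1}\le v_{M'-1}\le4B$, which implies

$$1\le M'\le M-\log^*m+C.$$

If $M>\log^*m$, this gives $M'\lesssim1/g$. If $M\le\log^*m$, it shows that $M'$ and $\log^*m-M$ are bounded. Then $g$ is bounded too, and again $M'\lesssim1/g$. Inequality (11) completes the proof. □

### Proof of Proposition 2

Constants may now depend on $M$. We first show that a late count predicts whether a stock-out will occur.

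**LEMMA 5.** *Suppose $V^F-V^P=o(\sqrt m)$. Let $d\to\infty$ with $d\le\log m$, and put $p=1-d/\sqrt m$. Let $\mathcal H$ be generated by $\lambda$ and the demand paths of all periods on $[0,p]$. Define*

$$Y_i=\big(D_i-D_i(p)-d\sqrt m\big)\big/(d\sqrt m)^{1/2}.$$

*(a) The $Y_i$ have bounded moments of every order and are independent given $\mathcal H$. Their conditional laws converge in probability to the standard normal law.*

*(b) There is an $\mathcal H$-measurable set $J$ that equals the set of stock-out periods with probability tending to 1. For each $i$, $\Pr(i\in J)\to1-q$.*

*Proof.* Given $\mathcal H$, the increments $D_i-D_i(p)$ are independent Poisson variables with mean $\lambda d/\sqrt m$. Together with $\|\lambda-m\|_k\le C_k\sqrt m$, this proves (a).

For (b), put $\bar D_i=D_i(p)+d\sqrt m$, so that $\bar D_i=D_i+o_p(\sqrt m)$. Let $J$ consist of the periods $i$ with

$$\bar D_i-\Big(\beta m+\sum_{k<i}\bar D_k\Big)\Big/b_{i-1}-z\sigma_{i-1}\sqrt m\ \ge\ 0 .$$

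By Lemma 2(a), the left side is $D_i-y_i+o_p(\sqrt m)$. After division by $\sqrt m$ it converges in law to $\sigma_{i-1}(\zeta_i-z)$. This limit has no atom at zero and is positive with probability $1-q$. □

**Lower bound.** Consider checkpoint sets with gap $G=O(\sqrt{L_{M-1}})$, and optimal policies for them. Start from $d_M=\sqrt{L_0}$ and take logarithms in (12) for $j=M-1,\dots,1$. At each step $\log(1+G)=o(L_{M-j})$, so

$$d_j^2\ge(1-o(1))\,\sigma_0^2L_{M-j}/(1+\delta).$$

Since $\delta$ is arbitrary,

$$d_1\ge(1-o(1))\,\sigma_0\sqrt{L_{M-1}}. \tag{13}$$

Apply Lemma 5 with $d=\min\{d_1,2\sigma_0\sqrt{L_{M-1}}\}$. There is no checkpoint in $(p,1)$. The observation in period $i$ is thus determined by $y_i$, the path on $[0,p]$, and the closing inventory.

Run a second copy of the policy on the same demands, but report a closing inventory of zero in every period of $J$. Its orders are measurable with respect to the $\sigma$-field $\mathcal H'$ generated by $\mathcal H$ and $(Y_i)_{i\notin J}$. With probability tending to 1, they coincide with the true orders. On that event

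$$\frac{b_n(y_{n+1}-\mu_n-z\sigma_n\sqrt m)}{(d\sqrt m)^{1/2}}=H_n-\sum_{i\in J,\,i\le n}Y_i$$

for some $\mathcal H'$-measurable $H_n$. For fixed $K>0$, Lemma 1 and (5) give

$$\frac{\mathbb E\rho(y_{n+1},\pi_n^F)}{d}\ge a_n\,\mathbb E\min\Big\{\Big(H_n-\sum_{i\in J,\,i\le n}Y_i\Big)^2,K\Big\}-o(1).$$

Given $\mathcal H'$, the sum is asymptotically normal with mean zero and variance $|J\cap\{1,\dots,n\}|$. The functions $x\mapsto\min\{(t-x)^2,K\}$ are bounded and Lipschitz uniformly in $t$, so we may replace the sum by its normal limit. For a centered normal variable, the expectation is smallest at $t=0$.

Let $m\to\infty$ and then $K\to\infty$. The lower limit of the left side is at least $a_nn(1-q)$. By (6) and Lemma 2(b),

$$G\ge(1-o(1))\,(1-q)\Big(\sum_{n=1}^{N-1}na_n\Big)\min\{d_1,2\sigma_0\sqrt{L_{M-1}}\}. \tag{14}$$

Inequalities (13) and (14) prove the lower bound in part (a). They also prove part (b).

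**Upper bound.** Fix $\delta\in(0,1)$. Use the plug-in policy with $d_j=(1+\delta)\sigma_0\sqrt{L_{M-j}}$ for $1\le j<M$. Then $e^{-d_j^2/2\sigma_0^2}\asymp d_{j+1}^{-(1+\delta)^2}$. We claim that

$$\Pr(X_i\ge d_j)\le C_\delta\, d_{j+1}^{-1-\delta},\qquad 1\le j<M. \tag{15}$$

We use induction on $i$. By the claim for earlier periods with $j=M-1$, all earlier $X_k$ are below $d_{M-1}$ except with probability $O(m^{-(1+\delta)/2})$. Use also (3), (8), and the moment bounds on $U_{i-1}$. Outside an event of that order of probability, the full history satisfies

$$|\hat X_k-X_k|\le1\ \ (k<i),\qquad |U_{i-1}|\le\sqrt m,\qquad |\mu_{i-1}-m|\le\sqrt m\log^2m .$$

For such a history, (1) gives $y_i\ge\mu_{i-1}-C\sqrt m$.

Let $p_j=1-d_j/\sqrt m$. The event $X_i\ge d_j$ is the event $D_i(p_j)\ge y_i$. Given the history, $D_i(p_j)$ is negative binomial. Its mean is at most $y_i-(1-o(1))d_j\sqrt m$, and its variance is at most $(1+o(1))\sigma_0^2m$. Its cumulant generating function has third derivative $O(m)$ near zero. Chernoff's bound therefore gives a conditional probability of at most $\exp(-(1-o(1))d_j^2/2\sigma_0^2)$. Since $d_{j+1}\le\sqrt m$, this proves (15).

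By (8), (15), and Hölder's inequality with a large exponent $k$,

$$\sqrt m\,\mathbb E[(\hat X_i-X_i)^2;X_i\ge d_1]\le C_{\delta,k}\sum_{j=1}^{M-1}d_{j+1}^{\,1-(1+\delta)(1-1/k)}\to0 .$$

By (8), the contribution of $X_i<d_1$ is $O(d_1)$. So $V^F-V^P=o(\sqrt m)$, and Lemma 5 applies with $d=d_1$.

On $0<X_i<d_1$, identity (9) reads

$$\sqrt m(X_i-\hat X_i)=(d_1\sqrt m)^{1/2}Y_i-(U_i-U_{i-1}).$$

The last term is $O(m^{1/4})$ in $L^2$. Consequently

$$\frac{\sqrt m\sum_{i\le n}(X_i-\hat X_i)}{(d_1\sqrt m)^{1/2}}-\sum_{i\in J,\,i\le n}Y_i\ \to\ 0\quad\text{in }L^2 .$$

The square of the second sum is uniformly integrable, and its mean tends to $n(1-q)$. Lemma 2(c) and (5) yield

$$V^T-V^P\le(1+o(1))(1-q)\,d_1\sum_{n=1}^{N-1}na_n.$$

Letting $\delta\to0$ completes the proof. □

### Proof of Proposition 3

With one count, its time in the first period is fixed in advance. The proof of the lower bound in Proposition 1(d) uses only that period, so it applies with $M=2$. The upper bound is also that of Proposition 1(d).

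With two counts, make the first at position $\log^2m$. If it shows $I>0$ units, put $\tilde X=\log^2m-I/\sqrt m$. Make the second count at position $\tilde X+m^{-1/5}$, provided this lies in $(0,\log^2m)$. Use (1)–(2) with the last positive count. Identity (9) still holds, so $|\hat X_i-X_i|\le2Z$ and the policy is tame.

By (3) and (8), outside an event of probability $O(m^{-2})$ we have

$$X_i<\log^2m-1\qquad\text{and}\qquad\Omega_i(\log^2m)<m^{3/10}.$$

If a stock-out then occurs, $|\tilde X-X_i|<m^{-1/5}$. The second count thus has position in $(X_i,X_i+2m^{-1/5})$. Applying (8) again gives

$$\sqrt m\,\mathbb E(\hat X_i-X_i)^2\le m^{-1/2}\,\mathbb E\,\Omega_i(2m^{-1/5})^2+O(m^{-1/2})=O(m^{-1/5}).$$

By Lemma 2(c), the gap tends to zero. □
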